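# The Cost of the Duality Gap in Continuation of Nesterov's Smoothing: Exact Complexity for Regression with Structured Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** CONESTA fits regression models with structured penalties by running FISTA on a sequence of smoothed problems. Each run is stopped by a duality gap whose dual variables are read off the last iterate. We ask how many iterations the algorithm performs before this gap lets it stop at precision $\varepsilon$. The available bound is $O(1/\varepsilon)$, while the best first-order methods need $O(\varepsilon^{-1/2})$. We prove that the exact worst-case order is $\varepsilon^{-2/3}$. It is attained with an identity design and one fixed penalty made of four groups of size two. For every fixed penalty with groups of size one, such as the fused lasso or anisotropic total variation, the order is $\varepsilon^{-1/2}$, without any nondegeneracy assumption on the data. The lower bound comes from iterates that spiral around a cone. The upper bound for groups of size one comes from viewing FISTA as a particle undergoing inelastic impacts. Averaging the dual variables restores the order $\varepsilon^{-1/2}$ for all penalties.

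## I. Introduction

Structured penalties such as total variation (TV) and the overlapping group lasso lead to the minimization of

$$f(\beta)=\tfrac12\|X\beta-y\|^2+\tfrac\lambda2\|\beta\|^2+\kappa\|\beta\|_1+\gamma s(\beta),\qquad s(\beta)=\sum_g\|A_g\beta\|, \tag{1}$$

where $\lambda,\gamma>0$, $\kappa\ge0$, and unmarked norms are Euclidean or spectral. The *size* of a group is the number of rows of $A_g$.

The CONESTA solver of Hadj-Selem et al. [1] smooths $s$ by Nesterov's technique [2] and applies FISTA [3]. A closed-form duality gap decides when to reduce the smoothing and when to stop. The running time is therefore set by the gap rather than by the objective error. To our knowledge the resulting complexity has not been determined. Four lines of work come closest.

(i) The convergence theorem of [1] gives $O(1/\varepsilon)$ iterations and leaves the strongly convex case open. Its gap, however, is defined only when $\lambda>0$.

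(ii) For strongly convex problems, the excessive gap technique [4] and continuation with prescribed reductions or stage lengths [5], [6] need $O(\varepsilon^{-1/2})$ iterations. This is the optimal dimension-free order [7]. These results do not concern CONESTA's stopping rule.

(iii) Accelerated methods reduce the smallest squared gradient at rate $k^{-3}$ [8]–[10]. Du [11] proved this rate exact at the extrapolated points, using functions that are not strongly convex and whose dimension grows with the horizon. He leaves open the points obtained after the gradient step, which are those that CONESTA tests.

(iv) Certificates built from averaged gradients converge at the accelerated rate [2], [12], [13]. CONESTA's certificate uses no averaging.

Our first contribution is an $O(\varepsilon^{-2/3})$ bound for CONESTA on every problem (1). It follows from (iii) and the warm start between stages.

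The second is a matching lower bound for a fixed operator in dimension eleven. Rotating worst cases are known for momentum methods [15], and Ryu [14] used a weighted angular momentum to study the continuous Nesterov flow. Here the rotation must be produced by a fixed sum of norms and followed in discrete time while the smoothing vanishes.

The third is an $O(\varepsilon^{-1/2})$ bound when all groups have size one. It improves on what the $k^{-3}$ rate can give, and it holds uniformly over the response $y$.

Finally, we check that the known device (iv) removes the loss without changing the FISTA iteration.

## II. Nesterov's smoothing and the CONESTA algorithm

Let $A\neq0$ be the stack of the $A_g$, let $M$ be half the number of groups, and let $\mathcal B$ be the product of the unit balls of the groups. Set

$$s_\mu(\beta)=\max_{\alpha\in\mathcal B}\Big\{\langle\alpha,A\beta\rangle-\tfrac\mu2\|\alpha\|^2\Big\},$$

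with maximizer $\alpha_\mu(\beta)$. Replacing $s$ by $s_\mu$ in (1) gives $f_\mu$, and $f_\mu\le f\le f_\mu+\gamma M\mu$. Write

$$L_0=\|X\|^2+\lambda,\qquad L=L_0+\gamma\|A\|^2/\mu,\qquad K=L/\lambda,\qquad \Gamma=\gamma^2M\|A\|^2 .$$

The function $\varphi=f_\mu-\kappa\|\cdot\|_1$ has an $L$-Lipschitz gradient. With $v_k=\beta_k-\beta_{k-1}$ and $v_0=0$, the FISTA iteration of [1] is

$$\tilde\beta_k=\beta_k+\tfrac{k}{k+3}v_k,\qquad \beta_{k+1}=\operatorname{prox}_{\kappa\|\cdot\|_1/L}\big(\tilde\beta_k-\nabla\varphi(\tilde\beta_k)/L\big). \tag{2}$$

Let $\Omega=\frac\lambda2\|\cdot\|^2+\kappa\|\cdot\|_1$. The dual function and the gap of [1] are

$$D(\sigma,\alpha)=\min_u\Big\{\langle\sigma,Xu-y\rangle-\tfrac12\|\sigma\|^2+\gamma\langle\alpha,Au\rangle-\tfrac{\gamma\mu}2\|\alpha\|^2+\Omega(u)\Big\}, \tag{3}$$

$$\mathrm{Gap}_\mu(\beta)=f_\mu(\beta)-D\big(X\beta-y,\alpha_\mu(\beta)\big).$$

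**Algorithm (CONESTA [1]).** Given $\beta^0$, $\varepsilon>0$ and $\tau\in(0,1)$, put $G_0=\mathrm{Gap}_{\mu_{\rm in}}(\beta^0)$ and $\varepsilon^0=\tau G_0$. For $i=0,1,\dots$:

1. Let $\mu>0$ solve $\varepsilon^i=2\gamma M\mu+ML_0\mu^2/\|A\|^2$. This is $\mu_{opt}(\varepsilon^i)$ in [1].
2. Run (2) from $\beta^i$ until $\mathrm{Gap}_\mu\le\varepsilon^i-\gamma M\mu$, and call the result $\beta^{i+1}$.
3. Put $\hat\varepsilon=\mathrm{Gap}_\mu(\beta^{i+1})+\gamma M\mu$. Stop if $\hat\varepsilon\le\varepsilon$. Otherwise set $\varepsilon^{i+1}=\tau\hat\varepsilon$.

The initial smoothing $\mu_{\rm in}$ is meant to be negligible; [1] suggests $10^{-8}$. We assume throughout that $\gamma M\mu_{\rm in}\le\varepsilon\le G_0$. If $G_0<\varepsilon$, then $\beta^0$ is already certified to precision $2\varepsilon$. We write $N(\varepsilon)$ for the total number of FISTA iterations.

## III. The complexity of CONESTA

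### A. Duality gap

Let $m_\beta$ be the function obtained from $f_\mu$ by linearizing $f_\mu-\Omega$ at $\beta$. It equals the expression in braces in (3) at $(X\beta-y,\alpha_\mu(\beta))$. Hence

$$\mathrm{Gap}_\mu(\beta)=m_\beta(\beta)-\min m_\beta .$$

The function $m_\beta$ is $\lambda$-strongly convex, lies below $f_\mu$, and has the same subgradients as $f_\mu$ at $\beta$. It follows that

$$f_\mu(\beta)-\min f_\mu\le\mathrm{Gap}_\mu(\beta)\le\frac{\|\zeta\|^2}{2\lambda}\qquad\text{for all }\zeta\in\partial f_\mu(\beta). \tag{4}$$

Since $m_\beta$ is separable, the gap is a sum of nonnegative terms, one per coordinate. The $j$th term equals $\zeta_j^2/(2\lambda)$ whenever $|\zeta_j|<\lambda\beta_j$. Thus the gap can remain large near the minimum, provided that the slope remains large.

### B. General structured penalties

**Theorem 1 (Upper bound).** *For every problem (1),*

$$N(\varepsilon)\le C_\tau\left[\Big(\frac{\Gamma}{\lambda\varepsilon}\Big)^{2/3}+\Big(\frac{L_0}{\lambda}\Big)^{2/3}\Big(1+\log\frac{G_0}{\varepsilon}\Big)\right],$$

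*where $C_\tau$ depends only on $\tau$.*

The proof is in Supplement A. To show that the exponent is exact, write $\beta=(\beta^+,\beta^-,R)\in\mathbb R^5\times\mathbb R^5\times\mathbb R$ and $(\beta^+-\beta^-)/\sqrt2=(Z,Q_1,Q_2,W_1,W_2)$. Consider the penalty

$$s(\beta)=\sum_\pm\big\|(W_1,\,Z-R\pm\delta Q_1)\big\|+\sum_\pm\big\|(W_2,\,Z\pm\delta Q_2)\big\|. \tag{5}$$

**Theorem 2 (Lower bound).** *There is an absolute constant $\delta>0$ with the following property. Fix $\tau\in(0,1)$, the penalty (5), $X=I$, $\lambda=\gamma=1$ and $\kappa=100/\sqrt\tau$. For every small $\varepsilon$ there are $y$ and $\beta^0$, bounded independently of $\varepsilon$, such that $\varepsilon\le G_0\le3\varepsilon$ and*

$$N(\varepsilon)\ge c_\tau\,\varepsilon^{-2/3},\qquad c_\tau>0 .$$

The proof is in Supplement B. The response is chosen so that eliminating $W$ leaves a cone with slope of order $\sqrt\varepsilon$, invariant under rotations of $Q$. The coordinate $R$ briefly breaks this symmetry and is then set to zero by soft-thresholding. The resulting angular momentum keeps the iterates away from the apex, so the slope persists while the objective decreases.

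### C. Groups of size one

**Theorem 3 (Polyhedral penalties).** *If every group has size one, then*

$$N(\varepsilon)\le C\,\frac{L_0}{\lambda}\left[\Big(\frac{\Gamma}{\lambda\varepsilon}\Big)^{1/2}+1+\log\frac{G_0}{\varepsilon}\right],$$

*where $C$ depends only on $A$, $\tau$ and, when $\kappa>0$, on $\gamma/\kappa$. For $X=I$ and every such $A$, the order $\varepsilon^{-1/2}$ is attained for suitable $y$ and $\beta^0$.*

The proof is in Supplement C. The theorem covers one-dimensional TV, which is the setting of the simulations in [1], anisotropic TV on any mask, and the generalized lasso. The constant does not deteriorate as the dual solution approaches the boundary of $\mathcal B$, whereas Theorem 2 exploits exactly such near-degeneracy.

### D. Averaging the dual variables

**Theorem 4 (Averaged gap).** *After $N$ steps of a stage, let $(\bar\sigma,\bar\alpha)$ be the average of the pairs $(X\tilde\beta_k-y,\alpha_\mu(\tilde\beta_k))$, $0\le k<N$, with weights proportional to $k+3$. Use $f_\mu(\beta_N)-D(\bar\sigma,\bar\alpha)$ as the gap in steps 2 and 3. Then the output still has precision $\varepsilon$, and Theorem 1 holds with both exponents $2/3$ replaced by $1/2$.*

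These pairs are already computed in (2). The proof, in Supplement A, is the standard argument of [2], [12] combined with the warm start.

## IV. Conclusion

We have determined what CONESTA pays for its stopping rule.

1. Its worst-case complexity is $\Theta(\varepsilon^{-2/3})$, already for one fixed operator with groups of size two.
2. For each fixed operator with groups of size one, it is $\Theta(\varepsilon^{-1/2})$.
3. The additional factor $\varepsilon^{-1/6}$ comes from the choice of dual point and disappears with averaging.

The lower bound concerns warm starts and data that depend on $\varepsilon$. Its constant is tiny, and it does not predict typical running times. The penalty (5) is not an image gradient, and we do not know whether isotropic TV on a fixed grid attains the exponent $2/3$. The dependence of Theorem 3 on $A$ is not made explicit.

## Supplement A: Proofs of Theorems 1 and 4

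**Lemma 1 (One step).** *Let $F=\varphi+\chi$, where $\varphi$ is convex and $L$-smooth and $\chi$ is proper, closed and convex. Put*

$$x^+=\operatorname{prox}_{\chi/L}\big(p-\nabla\varphi(p)/L\big),\qquad \zeta=L(p-x^+)-\nabla\varphi(p)+\nabla\varphi(x^+),$$

*and $F_p=\varphi(p)+\langle\nabla\varphi(p),\cdot-p\rangle+\chi$. Then $\zeta\in\partial F(x^+)$, $\|\zeta\|\le L\|x^+-p\|$, and for all $u$,*

$$F(x^+)+\tfrac L2\|x^+-u\|^2+\tfrac1{2L}\|\zeta\|^2\le F_p(u)+\tfrac L2\|p-u\|^2,$$

$$F_p(u)\le F(u)-\tfrac1{2L}\|\nabla\varphi(u)-\nabla\varphi(p)\|^2 .$$

*Proof.* The Bregman divergence of a convex $L$-smooth function is at least $1/(2L)$ times the squared difference of the gradients. This gives the last inequality.

The function $\frac L2\|\cdot\|^2-\varphi$ is also convex and $L$-smooth, and $\zeta$ is the difference of its gradients at $p$ and $x^+$. This gives the bound on $\|\zeta\|$. It also shows that the minimum of $F_p+\frac L2\|p-\cdot\|^2$, attained at $x^+$, is at least $F(x^+)+\|\zeta\|^2/(2L)$. Strong convexity gives the first inequality, and optimality of $x^+$ gives the inclusion. ∎

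Within a stage, write $F=f_\mu$, with minimizer $\beta^*$ and minimum $F^*$. Let $\Delta=F(\beta_0)-F^*$, and let $\zeta_k\in\partial F(\beta_k)$ be given by Lemma 1.

**Lemma 2 (One stage).** *We have*

$$E_k:=F(\beta_k)-F^*+\tfrac L2\|v_k\|^2\le\frac{46\,\Delta}{(1+k/\sqrt K)^2},\qquad \sum_{k\ge1}(k+2)^2\|\zeta_k\|^2\le16LK\Delta .$$

*Proof.* Lemma 1 with $u=\beta_k$ shows that $E_k$ is nonincreasing. Hence $E_k\le\Delta$ and $\|\beta_k-\beta^*\|^2\le2\Delta/\lambda$.

Put $t_k=(k+2)/2$ and $u_k=\beta_k+\frac k2v_k$. Apply Lemma 1 at the point $(1-1/t_{k+1})\beta_k+u/t_{k+1}$. Since $F_p$ is convex and $F_p\le m_p\le F$,

$$t_{k+1}^2F(\beta_{k+1})+\tfrac L2\|u_{k+1}-u\|^2+\tfrac{t_{k+1}^2}{2L}\|\zeta_{k+1}\|^2\le\big(t_k^2-\tfrac14\big)F(\beta_k)+t_{k+1}m_{\tilde\beta_k}(u)+\tfrac L2\|u_k-u\|^2. \tag{6}$$

Here $t_{k+1}^2=t_k^2-\frac14+t_{k+1}$. Taking $u=\beta^*$ and summing gives

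$$t_k^2(F(\beta_k)-F^*)+\tfrac L2\|u_k-\beta^*\|^2+\sum_{j=1}^k\tfrac{t_j^2}{2L}\|\zeta_j\|^2\le(1+K)\Delta\le2K\Delta .$$

This proves the second claim. It also gives $k\|v_k\|\le7\sqrt{\Delta/\lambda}$. Thus $E_k\le\Delta\min(1,33K/k^2)$, which implies the first claim. ∎

*Proof of Theorem 1.* The algorithm ensures $\varepsilon^i\ge\tau\varepsilon$ and $\varepsilon^{i+1}\le\tau\varepsilon^i$. Also $\gamma M\mu\le\varepsilon^i/2$, so the stopping threshold is at least $\varepsilon^i/2$.

The preceding certificate gives $f(\beta^i)-\min f\le2\varepsilon^i/\tau$. Next, $U=\gamma\|A\|^2/\mu$ solves $\varepsilon^i=2\Gamma/U+\Gamma L_0/U^2$. Therefore

$$\Delta\le\frac{3\varepsilon^i}\tau,\qquad \frac{2\Gamma}{\varepsilon^i}\le U\le\frac{2\Gamma}{\varepsilon^i}+\sqrt{\frac{\Gamma L_0}{\varepsilon^i}},\qquad L\le3\Big(L_0+\frac\Gamma{\varepsilon^i}\Big). \tag{7}$$

By (4) and Lemma 2, the smallest gap among $N$ iterates is at most $24K^2\Delta/N^3$. The stage therefore ends once $N^3\ge144K^2/\tau$. Summing over the geometrically decreasing $\varepsilon^i$ proves the theorem. ∎

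*Proof of Theorem 4.* Weak duality shows that the new gap bounds $F(\beta_N)-F^*$. Hence the output is certified and (7) still holds.

Let $\bar m$ be the weighted average of the $m_{\tilde\beta_k}$, let $\hat u$ be its minimizer, and put $e=F^*-\bar m(\hat u)\ge0$. The braces in (3) are concave in $(\sigma,\alpha)$, so $D(\bar\sigma,\bar\alpha)\ge\bar m(\hat u)$. Strong convexity gives $\frac\lambda2\|\beta_0-\hat u\|^2\le\Delta+e$.

Summing (6) with $u=\hat u$ yields

$$t_N^2(F(\beta_N)-F^*)+\big(\tfrac14N(N+5)-K\big)e\le(1+K)\Delta .$$

For $N^2\ge8K$ the new gap is thus at most $16K\Delta/N^2$. The stage ends once $N^2\ge96K/\tau$, and we sum as before. ∎

## Supplement B: Proof of Theorem 2

### 1. The data

Fix the absolute constants

$$r_0=10^{-12},\quad j_0=\tfrac1{10}(r_0/40)^5,\quad c_1=j_0^2/10^4,\quad c_2=(c_1/8)^{1/3},\quad\delta=c_1^2/8 .$$

Asymptotic notation refers to $\varepsilon\to0$, with constants that may depend on $\tau$.

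Put $\ell=2\sqrt\varepsilon$, $\theta=\sqrt{2\ell}/\delta$ and $\bar\beta=(\mathbf1,\mathbf1,0)$. The response controls the linear part of $f$. We can thus choose a bounded $y$ such that, for $\beta^\pm>0$ and up to a constant,

$$f=s+\kappa|R|+\|\beta-\bar\beta\|^2-\theta(W_1+W_2)-\big(4-\tfrac{\theta^2}2-\ell\big)Z-\big(\kappa-2+\tfrac{\theta^2}4-\tfrac\ell4\big)R .$$

We only consider points with $\beta^++\beta^-=2\cdot\mathbf1$. The iteration preserves this relation while $\beta^\pm>0$. Rescale by

$$(Z,Q,R)=\ell x,\qquad x=(z,q,r),\qquad W=\ell\theta w .$$

With $n_1=z-r$ and $n_2=z$, define

$$H_j(x)=\frac{n_j^2-\delta^2q_j^2}{2n_j},\qquad \xi_j=\frac{w_j}{H_j}-1,\qquad \mathcal U(x)=z+\frac r4+\sum_{j=1}^2\frac{q_j^2}{2n_j}+\|x\|^2 .$$

Consider the region

$$\ell^{3/4}\le z=O(1),\qquad |r|\le z/2,\qquad \delta\|q\|\le z/4,\qquad |\xi_j|\le1 .$$

There $H_j\asymp z$, $\nabla H_j=O(1)$ and $\nabla^2H_j=O(1/z)$. All four groups have norm at least $\ell z/4$, so a smoothing $\mu=O(\ell^2)$ changes $f$ only by a constant.

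Use the expansion $\|(W,b)\|=b+W^2/(2b)+O(W^4/b^3)$, its derivatives, and the identity $1/H_j=\sum_\pm(n_j\pm\delta q_j)^{-1}$. With $|R|$ replaced by $R$, we obtain

$$\ell^{-2}F=\text{const}+\mathcal U(x)+\delta^{-2}\sum_jH_j\xi_j^2+O(\ell z), \tag{8}$$

$$\ell^{-1}\nabla_{Z,Q,R}F=\nabla\mathcal U+O(\|\xi\|+\ell),\qquad \theta^{-1}\partial_{W_j}F=\xi_j+O(\ell). \tag{9}$$

Put $e_j=q_j/n_j$. Since $n_j\ge z/2$,

$$\|\nabla_{z,q}\mathcal U\|^2\ge\big(1-\tfrac12\|e\|^2+2z\big)^2+(1+2z)\|e\|^2\ge1 .$$

By the remark after (4), every point of the region with $\xi=o(1)$ satisfies

$$\mathrm{Gap}_\mu\ge(1-o(1))\,\ell^2/2. \tag{10}$$

Start at $z=1/100$, $q_1=q_2=1/400$, $r=r_0$ and $\xi=0$. There $\|\nabla\mathcal U\|^2<1.2$, so (4) and (10) give

$$(1-o(1))\,\ell^2/2\le G_0\le\tfrac34\ell^2 .$$

In particular $\varepsilon\le G_0\le3\varepsilon$. The first stage has $\mu=(1+o(1))\tau G_0/4$, and its threshold is at most $(3/8+o(1))\ell^2$. It therefore cannot end while (10) holds.

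Put $h=L^{-1/2}\asymp\ell$ and $T_k=1+kh$. Since $\|A\|^2\le14$, we have $\ell/h\le12/\sqrt\tau$. Also $\Delta\le\ell^2$, so all iterates lie within $O(\ell)$ of $\beta^0$, and $\beta^\pm$ stays positive. Lemma 2 gives

$$F(\beta_k)-F^*\le46\ell^2/T_k^2,\qquad \|x(k)-x(k-1)\|\le10h/T_k. \tag{11}$$

### 2. The induction

We claim that, as long as $T_k\le c_2h^{-1/3}$,

$$T_k^2z\ge c_1,\qquad T_k^2(z+\|q\|)\le1/c_1,\qquad 0\le r\le z/4,\qquad |\xi_j|\le h^{2/5} \tag{12}$$

at the $k$th iterate. This implies (10) for a number of iterations of order $h^{-4/3}\asymp\varepsilon^{-2/3}$, and hence the theorem.

The claim holds at $k=0$. Assume it up to $k$, with $T_{k+1}\le c_2h^{-1/3}$. Below, $i\le k$ and tildes denote extrapolated quantities.

By (11), the steps in $x$ are $o(T_i^{-2})$. Thus $\tilde x(i)$ and $x(k+1)$ satisfy the constraints of the region. For either $j$, put $D_i=w_j(i)-H_j(x(i))$ and $P_i=D_i-D_{i-1}$, with $P_0=0$. Taylor's formula and (11) give

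$$\tilde w_j(i)-H_j(\tilde x(i))=D_i+\tfrac i{i+3}P_i+O(h^2). \tag{13}$$

Hence $\tilde\xi(i)=O(h^{2/5})$, and (9) applies at the extrapolated points.

**Step 1: the coordinate $r$ is switched off.** We have $\partial_r\mathcal U(\tilde x)\ge1/4-20h$. By (9), the tentative update $p$ of $r$, computed with $|R|$ replaced by $R$, satisfies

$$\tilde r-O(h^2)\le p\le\tilde r-h^2/5 .$$

Since $\tilde r\ge-10h$, our choice of $\kappa$ gives $p\ge-2\kappa h^2/\ell$. Soft-thresholding therefore returns $r(i+1)=\max(p,0)$.

While $r$ is positive, induction gives $r(i)-r(i-1)\le-h^2(i+3)/20$, so $r(i)\le r_0-h^2i^2/40$. Thus, unless the indices considered end earlier, $r$ vanishes at a first index $k_1$ with $k_1h\le\sqrt{41r_0}$, and it then stays zero.

Up to index $k_1+1$, (11) keeps $x$ within $10^{-4}$ of $x(0)$. This proves the first three conditions of (12) for those indices, and the third condition for all later ones.

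Except at $i=k_1-1$ and $i=k_1$, we have $\tilde r(i)\ge0$ and $x(i+1)-\tilde x(i)=O(h^2)$. At those two indices, both $\tilde r(i)$ and this difference are $O(h)$.

**Step 2: $w$ follows $H$.** Put $\rho_i=h^2/(\ell H_j(\tilde x(i)))$. Then $\rho_i\asymp hT_i^2=o(1)$ and $\rho_i/\rho_{i-1}=1+O(hT_i)$. By (9) and (13),

$$D_{i+1}=(1-\rho_i)\big(D_i+\tfrac i{i+3}P_i\big)+O(h^2),$$

with error $O(h)$ at the two exceptional indices.

The linear map $D'=(1-\rho)(D+P)$, $P'=D'-D$ multiplies the form $(1-\rho)P^2+\rho D^2$ by exactly $1-\rho$. Shrinking $P$ beforehand can only decrease this form. Let $a_i$ be its square root at $(P_i,D_i)$ with parameter $\rho_{i-1}$, and let $a_0=0$. Then

$$a_{i+1}\le\big(1-chT_i^2+ChT_i\big)a_i+Ch^2,$$

with an additional $Ch$ at the two exceptional indices.

On any bounded range of $T_i$, Gronwall's inequality gives $a_i=O(h)$. Once $T_i$ exceeds a sufficiently large constant, $C'h/T_i^2$ is a supersolution for large $C'$. Thus $a_i=O(h/T_i^2)$ and $D_i=O(h^{1/2}T_i^{-3})$, up to index $k+1$. With (13),

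$$\xi(i+1),\ \tilde\xi(i)=O(h^{1/2}/T_i). \tag{14}$$

This proves the last condition of (12).

**Step 3: angular momentum.** Write $a\wedge b=a_1b_2-a_2b_1$, and put

$$I_i=h^2\,i(i+1)(i+2)\;q(i-1)\wedge q(i),\qquad \chi_i=h^2\big(2+1/\tilde z(i)\big).$$

We have $q(i)\wedge\tilde q(i)=\frac i{i+3}\,q(i-1)\wedge q(i)$. Equations (9) and (14) then give

$$I_{i+1}=(1-\chi_i)I_i+h^4(i+1)(i+2)(i+3)\,\frac{q_2\,\tilde q_1\,\tilde r}{\tilde z(\tilde z-\tilde r)}+O(h^{3/2}).$$

The errors sum to $O(h^{1/2}T_k)=o(1)$. Moreover $\sum\chi_i\le2c_2^3/c_1+o(1)<1/2$, so every product of the factors $1-\chi_i$ is at least $1/2$.

The middle term is nonnegative for $i<k_1-1$, is $o(1)$ at the two exceptional indices, and vanishes afterwards. For $ih\le r_0/40$, (11) gives $\tilde r\ge r_0/2$, and the fraction is at least $r_0/40$. Consequently, if $k\ge k_1$,

$$I_{k+1}\ge\tfrac18(r_0/40)^5-o(1)\ge j_0 .$$

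**Step 4: closing the induction.** It remains to treat $k>k_1$, where $r=0$. Write $T=T_{k+1}$ and evaluate all variables at index $k+1$.

Use (8) to compare the iterate with the point $z=\ell^{3/4}$, $q=0$, $r=0$, $\xi=0$. Since $\ell^{3/4}=o(T^{-2})$, (11) gives $\mathcal U\le47/T^2$.

Now $z\le\mathcal U$ and $\|q\|^2\le2z\,\mathcal U$, so $T^2(z+\|q\|)\le114$. On the other hand, (11) gives $j_0\le I_{k+1}\le10T^2\|q\|$. Therefore

$$z\ge\frac{\|q\|^2}{2\,\mathcal U}\ge\frac{j_0^2}{9400\,T^2}\ge\frac{c_1}{T^2}.$$

This proves (12) at $k+1$. ∎

## Supplement C: Proof of Theorem 3

### 1. Impact systems

Fix finitely many nonzero vectors $a_i$ of norm at most one, called *walls*. Each wall is *soft* or *hard*. The hard walls are linearly independent, and $\|\sum_{\rm soft}a_ia_i^\top\|\le1$.

Let $\phi_i(x)=\langle a_i,x\rangle-o_i$ with arbitrary offsets $o_i$, let $c$ be any vector, and let $\omega\in[1/2,1]$. Put $v_k=x_k-x_{k-1}$ and $p_k=x_k+v_k$. An *impact system* is a sequence satisfying

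$$d_k:=v_{k+1}-v_k=-c-\sum_i\nu_{i,k}a_i+e_k,\qquad\|e_k\|\le\bar e, \tag{15}$$

with the following multipliers:

- For a soft wall, $\nu_{i,k}=\omega\,\phi_i(p_k)_+$.
- For a hard wall, $\nu_{i,k}\ge0$, $\phi_i(x_{k+1})\le0$ and $\nu_{i,k}\phi_i(x_{k+1})=0$.

Wall $i$ *acts* at step $k$ if $\nu_{i,k}>0$. For an interval $J$ of steps, let $\eta(J)=\min_{k\in J}\|d_k\|$, and let $V(J)$ be the diameter of $\{v_k,v_{k+1}:k\in J\}$.

**Proposition 1 (Impacts die out).** *There is a constant $n$, depending only on the walls, such that every impact system satisfies*

$$\eta(J)\le\max\{n^2\bar e,\ nV(J)/|J|\}.$$

The proof is by induction on the number of walls, as for products of projections [18], [19]. It uses the following variant of a construction of Dupuis and Ishii [17].

**Lemma 3 (Flattening map).** *For every $\rho>0$ there is a smooth map $\pi$ with symmetric derivative such that $\|\pi(v)-v\|\le C\rho$ and $0\preceq D\pi\preceq CI$. Moreover,*

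$$\langle a_i,\pi(v)\rangle=0\quad\text{and}\quad D\pi(v)a_i=0\qquad\text{whenever }|\langle a_i,v\rangle|<\rho .$$

*The constant $C$ depends only on the walls.*

*Proof.* By scaling, take $\rho=1$. Let $S$ range over the spans of subsets of the walls, and let $\delta_0$ be the smallest nonzero distance from a wall to such a span. Put $b_0=0$, $b_{d+1}=b_d+1+(2+\sqrt{b_d})^2/\delta_0^2$, and

$$\Psi(v)=\max_S\big\{\|P_{S^\perp}v\|^2+b_{\dim S}\big\}.$$

This function is convex, and $\Psi-\|\cdot\|^2$ is bounded.

Suppose that $|\langle a_i,v\rangle|\le2$, and let $S$ be a maximizer of dimension $d$. Comparison with $\{0\}$ gives $\|P_Sv\|^2\le b_d$. If $a_i\notin S$, adjoining $a_i$ to $S$ lowers the quadratic term by at most $(2+\sqrt{b_d})^2/\delta_0^2$. It thus increases the total, which is impossible.

Hence $a_i\in S$, and $\Psi$ is invariant along $a_i$ in this slab. Take $\pi$ to be half the gradient of the convolution of $\Psi$ with an even mollifier supported in the unit ball. ∎

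### 2. Proof of Proposition 1

With no walls, averaging (15) gives $\eta(J)\le V(J)/|J|+2\bar e$, so $n=2$ works. Suppose that the result holds with constant $n'$ for all proper subsets of the walls, and that there are counterexamples with $n\to\infty$.

The same averaging bounds the component of $d_k$ orthogonal to all walls by $V(J)/|J|+2\bar e=o(\eta(J))$. After projecting and halving $n$, we may assume that the walls span the space.

In each counterexample, choose a shortest subinterval $I$ with $|I|\eta(I)>nV(I)$. Rescale so that $V(I)=1$, and put $\eta=\eta(I)\le1$. Minimality and $\eta>n^2\bar e$ give

$$n<|I|\eta\le2n,\qquad |I|\bar e\le2/n,\qquad \eta(J)\le n/|J|,\qquad V(J)\ge|J|/|I| \tag{16}$$

for every proper subinterval $J$. By the induction hypothesis, every wall acts in every subinterval longer than $n'/\eta$.

Below, $C$ depends only on the walls and $n'$, and $o(1)$ refers to $n\to\infty$. Write $\rho(J)=\bar e+\max_{k\in J}\|d_k\|\le2$.

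**Step 1: a wall acts only at small normal velocity.** Let $\Sigma=\frac\omega2\sum_{\rm soft}(\phi_i)_+^2$. Let $\Phi$ be $\langle c,\cdot\rangle+\Sigma$ plus the indicator of the hard constraints. Step $k$ is a proximal gradient step from $p_k$ for $\Phi-\langle e_k,\cdot\rangle$, with $L=1$.

The subgradient in Lemma 1 is $\zeta_{k+1}-e_k$, where $\zeta_{k+1}=c+\sum_i\nu'_{i,k+1}a_i$. Here $\nu'_{i,k+1}$ equals $\omega\phi_i(x_{k+1})_+$ for soft walls and $\nu_{i,k}$ for hard walls. In particular, $\|\zeta_{k+1}\|\le\|d_k\|+\bar e$.

We claim that, for $k,l\in I+1$,

$$\|\nu'_k-\nu'_l\|\le C\|\zeta_k-\zeta_l\|. \tag{17}$$

The argument is Stewart's [16]. Put $u=x_k-x_l$ and $w=\nu'_k-\nu'_l$. Then $w_i\langle a_i,u\rangle\ge0$ for every $i$, and $w_i=0$ for soft walls orthogonal to $u$. These conditions define a closed cone that depends only on the signs of the $\langle a_i,u\rangle$.

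Suppose that $\sum_iw_ia_i=0$ for some $w$ in this cone. Pairing with $u$ shows that $w$ is supported on the hard walls, so $w=0$ by independence. There are finitely many cones, and compactness of their unit sections gives (17).

Now suppose that $k-1,k,k+1\in J$ and that wall $i$ acts at step $k$. With $\rho=\rho(J)$, we have $\phi_i(x_{k+1})\ge-\rho$. By (17), the positive parts of $\phi_i$ at $x_k,x_{k+1},x_{k+2}$ differ by at most $C\rho$; for hard walls they vanish. Hence $\langle a_i,v_{k+1}\rangle\ge-C\rho$ and $\langle a_i,v_{k+2}\rangle\le C\rho$. Consecutive velocities differ by at most $\rho$, so

$$|\langle a_i,v\rangle|\le C\rho\qquad\text{for all }v\in[v_k,v_{k+1}]. \tag{18}$$

Apply this on $I$. Since all walls act and span the space, all velocities are bounded by $C$. Each wall acts at least once in every $C/\eta$ steps, so $\phi_i\ge-C/\eta$ along the trajectory. By (17), $(\phi_i)_+$ varies by at most $C$. The positions therefore have diameter at most $C/\eta$.

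**Step 2: small accelerations force small velocities somewhere.** Fix an integer $q\ge3$, and divide the first half of $I$ into nearly equal consecutive blocks $J_1,\dots,J_q$. The constants $C$ will not depend on $q$, although the terms $o(1)$ may. Let $J$ be a block and $\rho=\rho(J)$.

Take $\pi$ from Lemma 3 at twice the scale in (18). For $k$ interior to $J$,

$$\pi(v_{k+1})-\pi(v_k)=\Pi_k(e_k-c),$$

where $\Pi_k$ is the average of $D\pi$ over $[v_k,v_{k+1}]$. Put $\Lambda_k=\langle c,\pi(v_k)\rangle$. Since $0\preceq\Pi_k\preceq CI$,

$$\Lambda_k-\Lambda_{k+1}\ge\tfrac12\langle c-e_k,\Pi_k(c-e_k)\rangle-C\bar e^2\ge C^{-1}\|\pi(v_{k+1})-\pi(v_k)\|^2-C\bar e^2 .$$

Acting walls are orthogonal to $\pi(v_k)$. Thus $\Lambda_k=\langle e_k-d_k,\pi(v_k)\rangle$, and $|\Lambda_k|\le C(\|d_k\|+\bar e)$, however large $c$ is.

By (16), the first and last thirds of $J$ each contain an interior step with $\|d_k\|\le Cq\eta$. Summing between these two steps gives

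$$\sum_{\text{middle third}}\|\pi(v_{k+1})-\pi(v_k)\|^2\le Cq\eta .$$

The middle third contains at least $n^{3/4}/(Cq)$ disjoint intervals of length $\lceil n^{1/4}/\eta\rceil$. By Cauchy–Schwarz, on one of them, say $J'$, the total variation of $\pi(v_k)$ is at most $Cq\,n^{-1/4}=o(1)$. Hence $V(J')\le C\rho+o(1)$. Every wall acts in $J'$, so (18) gives

$$\|v_k\|\le C\rho+o(1)\qquad\text{for }k\in J'\cup(J'+1). \tag{19}$$

**Step 3: small velocities limit all later motion.** Fix $l\in I+1$ and put $\psi_k=\frac12\|x_k-x_l\|^2$. Lemma 1 with $u=x_l$ gives

$$\Phi(x_{k+1})-\Phi(x_l)\le\|v_k\|^2-(\psi_{k+1}-2\psi_k+\psi_{k-1})+C\bar e/\eta .$$

Average over $J'$. The second differences telescope and contribute at most $C/(\eta|J'|)=o(1)$. Let $b\in J'+1$ minimize $\Phi(x_b)$. By (19), uniformly in $l$,

$$\Phi(x_b)+\tfrac12\|v_b\|^2-\Phi(x_l)\le C\rho^2+o(1). \tag{20}$$

Next, Lemma 1 with $u=x_k$ gives

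$$\Phi(x_{k+1})+\tfrac12\|v_{k+1}\|^2+\tfrac12S_k\le\Phi(x_k)+\tfrac12\|v_k\|^2+C\bar e,$$

where $S_k=\|\zeta_{k+1}-e_k\|^2+\|\nabla\Sigma(x_k)-\nabla\Sigma(p_k)\|^2$. We also have

$$d_k=(e_k-\zeta_{k+1})+\big(\nabla\Sigma(x_{k+1})-\nabla\Sigma(x_k)\big)+\big(\nabla\Sigma(x_k)-\nabla\Sigma(p_k)\big).$$

By (17), $\|d_k\|^2\le C(S_k+S_{k-1}+\bar e^2)$. Sum the energy inequality from $b$ to $l-1$, and use (20) and $|I|\bar e=o(1)$. For every $l>b$ in $I+1$,

$$\|v_l\|^2+\sum_{b<k<l}\|d_k\|^2\le C\rho(J)^2+o(1). \tag{21}$$

**Step 4: contradiction.** Let $\mathcal D_j$ be the sum of $\|d_k\|^2$ over the steps of $I$ after $J_j$. By (21), $\mathcal D_1\le C$, and for $j\ge2$,

$$\mathcal D_j\le C(\mathcal D_{j-1}-\mathcal D_j)+o(1).$$

Thus $\mathcal D_{q-1}\le C\vartheta^q+o(1)$, with $\vartheta<1$ independent of $q$.

Applying (21) to $J_q$ gives $\|v_l\|^2\le C\vartheta^q+o(1)$ throughout the second half of $I$. For large $q$ and $n$, the velocities there have diameter below $1/3$. This contradicts the last inequality in (16). ∎

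### 3. Application to CONESTA

Discard zero rows of $A$ when forming the walls. Constants may now depend on $A$ and $\tau$.

Stages with $\varepsilon^i>\Gamma/L_0$ cost $O((L_0/\lambda)^{2/3})$ iterations each, by Supplement A. For any other stage, (7) gives

$$L\le4\Gamma/\varepsilon^i,\qquad \gamma\mu\ge\varepsilon^i/(3M),\qquad \omega:=\gamma\|A\|^2/(\mu L)\in[2/3,1].$$

Put $\mathsf R=\sqrt{\varepsilon^i/\lambda}$ and $N=\lceil t\sqrt K\rceil$, with $t\ge1$. For $N\le k\le2N$, Lemma 2 gives

$$\|\beta_k-\beta^*\|\le\frac{C\mathsf R}t,\qquad \|v_k\|\le\frac{C\mathsf R}{t\sqrt K},\qquad L\|v_k\|\le\frac{C\gamma}t .$$

*Soft walls.* Let $\alpha^*=\alpha_\mu(\beta^*)$. Smoothness of the Huber function gives

$$F(\beta)-F^*\ge\tfrac{\gamma\mu}2\|\alpha_\mu(\beta)-\alpha^*\|^2 .$$

Also $\|Av_k\|/\mu\le C/t$. Hence $\alpha_\mu$ is within $C/t$ of $\alpha^*$ at both $\tilde\beta_k$ and $p_k=\beta_k+v_k$.

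Change the signs of rows so that $\alpha^*\ge0$. For $t>C$ we then have $A_gp_k>-\mu$, and so

$$\alpha_\mu(p_k)_g=1-(\mu-A_gp_k)_+/\mu .$$

Each row thus contributes a constant force and a soft wall $-A_g^\top/\|A\|$.

*Hard walls.* If $\kappa>0$, put

$$g_{k+1}=L(\tilde\beta_k-\beta_{k+1})-\nabla\varphi(\tilde\beta_k)\in\kappa\,\partial\|\beta_{k+1}\|_1,\qquad g^*=-\nabla\varphi(\beta^*).$$

The preceding bounds give

$$\|g_{k+1}-g^*\|\le C(\gamma+L_0\mathsf R)/t\le C\gamma\sqrt{L_0/\lambda}\,/t .$$

Take $t$ large enough for this to be less than $\kappa$, and change the signs of coordinates so that $g^*\ge0$. Then $\beta_{k+1}\ge0$, and each coordinate contributes a constant force and a hard wall. Only finitely many sign choices can occur.

*Conclusion.* The iterates with $N\le k<2N$ therefore satisfy (15), with

$$e_k=\tilde\beta_k-p_k-\tfrac\gamma L\big(\nabla s_\mu(\tilde\beta_k)-\nabla s_\mu(p_k)\big)-\tfrac1L(X^\top X+\lambda I)(\tilde\beta_k-\beta^*).$$

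Since $\|\tilde\beta_k-p_k\|\le3\|v_k\|/k$, both $\bar e$ and $V/N$ are at most $CL_0\mathsf R/(tL)$. Proposition 1 gives a step with $\|d_k\|\le CL_0\mathsf R/(tL)$.

At that step, $L\|\beta_{k+1}-\tilde\beta_k\|\le CL_0\mathsf R/t$. Lemma 1 and (4) yield

$$\mathrm{Gap}_\mu(\beta_{k+1})\le C\,(L_0/\lambda)^2\,\varepsilon^i/t^2 .$$

Choose $t=C'L_0/\lambda$, with $C'$ large in terms of $A$, $\tau$ and, if $\kappa>0$, $\gamma/\kappa$. The stage then ends within $2N$ iterations. Summing over the stages proves the upper bound.

For the lower bound with $X=I$, take $\bar\beta$ with positive coordinates and $A_g\bar\beta\ne0$ for every nonzero row. Choose $y$ so that $\bar\beta$ minimizes $f$. Near $\bar\beta$ and for small $\mu$, the gap is a fixed multiple of $\|\beta-\bar\beta\|^2$.

Start with $G_0=\varepsilon$. The first stage must reduce the gap to $(\tau/2+o(1))\varepsilon$, which requires moving a distance of order $\sqrt\varepsilon$. By Lemma 2, each step has length $O(\varepsilon)$. The stage therefore takes $\Omega(\varepsilon^{-1/2})$ iterations. ∎

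## References

[1] F. Hadj-Selem, T. Löfstedt, E. Dohmatob, V. Frouin, M. Dubois, V. Guillemot and E. Duchesnay, "Continuation of Nesterov's smoothing for regression with structured sparsity in high-dimensional neuroimaging," arXiv:1605.09658.

[2] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.* 103, 2005.

[3] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.* 2, 2009.

[4] Y. Nesterov, "Excessive gap technique in nonsmooth convex minimization," *SIAM J. Optim.* 16, 2005.

[5] S. Zheng, R. Zhang and J. T. Kwok, "Fast nonsmooth regularized risk minimization with continuation," arXiv:1602.07844.

[6] Z. Allen-Zhu and E. Hazan, "Optimal black-box reductions between optimization objectives," *NeurIPS*, 2016.

[7] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.* 185, 2021.

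[8] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.* 23, 2013.

[9] D. Kim and J. A. Fessler, "Generalizing the optimized gradient method for smooth convex minimization," *SIAM J. Optim.* 28, 2018.

[10] B. Li, B. Shi and Y.-X. Yuan, "Proximal subgradient norm minimization of ISTA and FISTA," preprint, 2022.

[11] Y. Du, "When a relaxed PEP is exact: the sharp queried-gradient rate of Nesterov's fast gradient method," arXiv:2608.26719.

[12] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[13] M. X. Burns and J. Liang, "Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging," arXiv:2604.18321.

[14] E. K. Ryu, "Nesterov flow may travel infinitely long to converge to a minimizer," preprint, 2026.

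[15] S. Pokutta and B. Stellato, "The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization," arXiv:2610.15125.

[16] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.* 112, 1989.

[17] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics Stochastics Rep.* 35, 1991.

[18] R. Meshulam, "On products of contractions," *Discrete Math.* 154, 1996.

[19] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements," preprint, 2019.
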